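# Exact Locality Sensitive Hashing for the Euclidean Exponential Kernel in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorodissky and Wagner constructed hash functions with collision probability exactly $\exp(-\|x-y\|_p)$ for $1<p\le 2$. Their scheme takes time quadratic in the dimension $d$ and is confined to a bounded region. They asked whether these two restrictions are necessary, especially for $p=2$. We remove both for $p=2$: in the real-arithmetic model, we give an exact scheme on all of $\mathbb R^d$ with expected sampling and evaluation time $d(\log d)^{O(1)}$. We obtain the same for $\exp(-\|x-y\|_p^\gamma)$ whenever $1<p\le2$ and $0<\gamma\le 2p/(p+2)$. We also prove two lower bounds. For every $p\in(1,2]$, exact grid and hyperplane schemes for $\exp(-\|x-y\|_p)$ on $\mathbb R^d$ need $d^2$ operations if they compute their projections one at a time. For $p=2$ on a ball of radius $1\le R\le d$, the optimal hash length is $\Theta((R^2d)^{1/3})$ bits.

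## 1 Introduction

Many high-dimensional kernel algorithms replace kernel evaluations by hash collisions. They rely on the following notion.

**Definition 1.1** (kernel LSH [2]). An *LSH scheme* for a kernel $\mathbf k$ on $\mathcal X$ is a distribution $\mathcal H$ over finitely represented hash functions, with algorithms for sampling and evaluating them, such that
$$\Pr_{h\sim\mathcal H}[h(x)=h(y)]=\mathbf k(x,y)\qquad\text{for all }x,y\in\mathcal X .$$

Consider the $p$-exponential kernel $\exp(-\|x-y\|_p/\sigma)$. For $p=1$, random binning [3] is an LSH scheme on all of $\mathbb R^d$ that runs in time $O(d)$. For $1<p\le2$, the mosaic LSH of Gorodissky and Wagner [1] works on $[-1,1]^d$ in expected time $O(d^2/\sigma)$. They left open whether its running time and domain can be improved, and singled out the case $p=2$.

**Our results.** We remove the restriction on the domain for $p=2$, and match the running time of random binning up to logarithmic factors. Throughout, $\tilde O$ and $\tilde\Omega$ hide fixed powers of the logarithm of the dimension. As in [1], we count operations on real numbers.

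| Kernel | Domain | Expected time | Reference |
|---|---|---|---|
| $1$-exponential | $\mathbb R^d$ | $O(d)$ | [3] |
| $p$-exponential, $1<p\le2$ | $[-1,1]^d$ | $O(d^2/\sigma)$ | [1] |
| $2$-exponential | $\mathbb R^d$ | $\tilde O(d)$ | This work |

**Theorem 1.2.** *For every $d\ge1$ and $\sigma>0$, the kernel $\exp(-\|x-y\|_2/\sigma)$ has an LSH scheme on $\mathbb R^d$. The expected sampling time, description size and evaluation time of a hash function are $\tilde O(d)$, independently of $\sigma$ and of the point being hashed.*

The sampler needs no advice and has no failure probability. The result extends to powered exponential kernels on $\ell_p$.

**Theorem 1.3.** *The conclusion of Theorem 1.2 also holds for $\exp(-(\|x-y\|_p/\sigma)^\gamma)$, for all $1<p\le2$ and $0<\gamma\le 2p/(p+2)$.*

For $p<2$ this range excludes $\gamma=1$, and we do not obtain a near-linear scheme in that case.

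Random binning is fast because its hyperplanes have sparse normals. The next theorem rules this out for every $p>1$. Call a hash function *polyhedral* if it is constant on the interior of each piece of a locally finite subdivision of $\mathbb R^d$ into convex polyhedra. Its *facets* are the $(d-1)$-dimensional interfaces between pieces with different values. Its *bins* are its level sets.

**Theorem 1.4.** *Let $1<p\le2$. In any LSH scheme with polyhedral hash functions for $\exp(-\|x-y\|_p/\sigma)$ on $\mathbb R^d$, almost surely every bin of positive volume has $d$ linearly independent facet normals, none of which has a zero coordinate.*

Suppose such a scheme computes projections $a^Tx$, possibly adaptively, and outputs their rounded or thresholded values. By Theorem 1.4, for almost every $x$ the vectors $a$ have at least $d^2$ nonzero entries in total. To be subquadratic, it must share work between projections, as ours does.

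Exactness also forces long hash values, even on the unit ball and with unlimited computation.

**Theorem 1.5.** *Let $1\le R\le d$ and $\Lambda=(R^2d)^{1/3}$. Consider $\exp(-\|x-y\|_2)$ on the open Euclidean ball of radius $R$, and let $B$ be the number of bins of a hash function. Every LSH scheme has $\mathbb E[1/B]\le5e^{-\Lambda/4}$, and some LSH scheme has $\mathbb E B\le e^{O(\Lambda)}$.*

### 1.1 Background and Related Work

**Kernel LSH and tessellations.** Kernel LSH underlies hashing-based density estimation [4, 5]. Poisson hyperplane and STIT tessellations have the $2$-exponential kernel as their collision probability [6], and [1] gave an algorithmic version on bounded regions. The closest antecedent of our grid is due to Osborne and O'Reilly [7], who apply a uniform rotation before a Mondrian partition. Their kernel is isotropic, but it is not the exponential kernel, and the rotation costs $d^2$ operations.

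**Fast random rotations.** Structured transforms reproduce selected properties of dense random matrices, such as norm preservation [8] and the concentration of Fourier features [9, 10]. Pillai, Smith and Vaikuntanathan [11] show that $\tilde O(d)$ random plane rotations mix a fixed number of vectors approximately, in Wasserstein distance. Our grid needs the image of each vector to be exactly uniform.

**From approximate to exact.** Alon and Lovett [12] correct almost $k$-wise independent permutations to exactly independent ones. Du, Cheng and Ma [13] correct approximate unitary designs of a fixed order. We use the same principle, but must cancel infinitely many moments with an efficient sampler.

### 1.2 Our Techniques

We first find a law for the widths of a grid under which a uniformly rotated grid has collision probability exactly $e^{-r}$ at distance $r$. A collision depends only on $x-y$. It therefore suffices to have a fast random orthogonal matrix $A$ such that $Au$ is uniform for each fixed unit vector $u$. Equivalently, every nonconstant spherical harmonic should have mean zero at $Au$.

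The main step is a circuit of size $\tilde O(d)$ that shrinks the means of all degree-$k$ harmonics by a large power of the dimension of their space, for every $k$ at once. We measure a harmonic polynomial by its values on complex vectors with $z^Tz=0$. When averaging over the angle of a plane rotation, we may move the angle into the complex plane. This shortens $z$, and the gain is raised to the power $k$ by homogeneity. Shortening a vector by a complexified group action is the idea behind Kempf–Ness theory [14].

To find enough planes that shorten a given $z$, we adapt the spreading construction of Guruswami, Lee and Razborov [15] (see also [16]). We then pair coordinates along an expander, as in phase retrieval by polarization [17].

The remaining error is cancelled by using, with probability $d^{-3}$, a dense rotation with the opposite bias. Its density is an infinite series. We sample from it by evaluating one random term, in the spirit of the series method [18].

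## 2 The Rotated-Grid LSH

### 2.1 Preliminaries

**Model.** Real arithmetic, comparisons, floor, elementary functions and uniform draws from $[0,1]$ each cost one operation. Hash families are jointly measurable in the point and the random seed. Unmarked norms are Euclidean or operator norms.

**Spherical harmonics.** Let $H_k$ be the space of complex homogeneous harmonic polynomials of degree $k$ in $d\ge3$ variables. Then
$$d_k:=\dim H_k\le D_k:=\binom{d+k-1}{k}.$$
The representations $\rho_k(Q)f=f\circ Q^{-1}$ of $O(d)$ are irreducible and pairwise inequivalent. The span of the $H_k$ is dense in $C(S^{d-1})$.

**Expanders.** We use the following consequence of the Ramanujan graphs of [19] and the prime number theorem in arithmetic progressions.

**Fact 2.1.** *For every fixed $\beta\in(0,1)$ there is an integer $\Delta\ge2$ with the following property. For all large $x$, one can construct in time $\tilde O(x)$ an integer $v\in[x/2,x]$ and $\Delta$ permutations of $[v]$ whose average permutation matrix $P$ satisfies $\|P-\mathbf 1\mathbf 1^T/v\|\le\Delta^{-(1-\beta)/2}$.*

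By taking products of these permutations, we may replace $\Delta$ by any power of $\Delta$.

**Spreading.** Let $\tau_s(x)=\min_{|S|\le s}\|x_{S^c}\|$ be the norm left after deleting at most $s$ coordinates. The following lemma is proved in Appendix A.

**Lemma 2.2.** *There is a constant $c\in(0,1)$ with the following property. For every $n$, one can construct in time $\tilde O(n)$ a family $\mathcal U$ of $\tilde O(1)$ orthogonal $n\times n$ matrices such that, for some $\kappa=\tilde\Omega(1)$,*
$$\max_{U\in\mathcal U}\tau_{cn}(Ux)\ge\kappa\|x\|\qquad\text{for all }x\in\mathbb R^n .$$
*Each matrix and its transpose can be applied in time $\tilde O(n)$.*

### 2.2 LSH via Rotated Grids

Let $\chi_n$ denote the law with density $c_na^{n-1}e^{-a^2/2}$ on $(0,\infty)$. Note that $c_d=d\,c_{d+2}$.

**Lemma 2.3.** *Let $\Theta$ be uniform on $S^{d-1}$, let $Y_0\sim\chi_{d+2}$, and let $Y_1,\dots,Y_d\sim\chi_2$, all independent. Then for every $r\ge0$,*
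$$\phi(r):=\mathbb E\prod_{i=1}^d\Big(1-\frac{r|\Theta_i|}{Y_0Y_i}\Big)_+=e^{-r}.$$

*Proof.* For a standard Gaussian $g$ we have $\Pr[|g|/Y_1<s]=\mathbb Ee^{-g^2/2s^2}=s/\sqrt{1+s^2}$. Hence
$$\mathbb E\,(1-r|g|/Y_1)_+=\int_0^1\frac{v\,dv}{\sqrt{r^2+v^2}}=\sqrt{1+r^2}-r .$$
Let $X\sim\chi_d$ be independent of the other variables, so that $X\Theta$ has independent Gaussian coordinates. Condition on $Y_0=a$, substitute $t=\sqrt{a^2+r^2}-r$, and integrate by parts:
$$\begin{aligned}
\mathbb E\phi(rX)&=c_{d+2}\int_0^\infty\big(\sqrt{a^2+r^2}-r\big)^d\,a\,e^{-a^2/2}\,da\\
&=c_{d+2}\int_0^\infty t^d(t+r)e^{-t^2/2-rt}\,dt\\
&=c_d\int_0^\infty t^{d-1}e^{-t^2/2-rt}\,dt=\mathbb Ee^{-rX}.
\end{aligned}$$
As this holds for all $r>0$, the Laplace transform of $v\mapsto v^{d/2-1}(\phi(\sqrt v)-e^{-\sqrt v})$ vanishes. The lemma follows by continuity of $\phi$. ∎

It remains to produce $\Theta$ quickly. Sections 2.3–2.5 prove the following.

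**Lemma 2.4.** *There is a random matrix $A\in O(d)$ such that $Au$ is uniform on $S^{d-1}$ for every unit vector $u$. Its expected sampling time, description size and multiplication time are $\tilde O(d)$.*

We may assume that $d$ exceeds a large constant, since otherwise a Haar matrix suffices.

### 2.3 Shortening Null Vectors

Call $z\in\mathbb C^d$ *null* if $z^Tz=0$. The unit null vectors are the vectors $(a+\mathrm ib)/\sqrt2$ with $a,b\in\mathbb R^d$ orthonormal. For $f\in H_k$ put
$$\|f\|_*=\max\{|f(z)|: z\text{ is a unit null vector}\}.$$
This seminorm is $O(d)$-invariant and is nonzero on $(x_1+\mathrm ix_2)^k$. By irreducibility it is a norm. By homogeneity,
$$|f(z)|\le\|z\|^k\|f\|_*\qquad\text{for every null }z.\tag{1}$$

Let $M(z)$ be the real matrix with entries $M_{ij}=\operatorname{Im}(z_i\bar z_j)$. For a unit null vector, $M(z)=(ba^T-ab^T)/2$. It has rank two, and $\|M(z)\|_F^2=1/2$. Also $M(Uz)=UM(z)U^T$ for $U\in O(d)$.

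Let $G_{ij}(\theta)$ act on coordinates $i,j$ by $\left(\begin{smallmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{smallmatrix}\right)$. It preserves $z^Tz$ even when $\theta$ is complex. For real $\theta,\psi$, direct expansion shows that $G_{ij}(\theta+\mathrm i\psi)$ changes $e_{ij}=|z_i|^2+|z_j|^2$ into
$$e_{ij}\cosh2\psi-2M_{ij}\sinh2\psi .$$

For $\alpha\in(0,1)$, call the pair $\{i,j\}$ *$\alpha$-active* if $|M_{ij}|\ge\alpha/d$ and $e_{ij}\le1/(\alpha d)$. If the pair is $\alpha$-active, $|\psi|\le\alpha^2/2$, and $\psi$ has the sign of $M_{ij}$, then
$$\|G_{ij}(\theta+\mathrm i\psi)z\|^2-\|z\|^2\le\frac{4\psi^2}{\alpha d}-\frac{4\alpha|\psi|}{d}\le-\frac{2\alpha|\psi|}{d}.\tag{2}$$

For a matching $\mathcal M$ on $[d]$, define the *score*
$$\Phi_{\mathcal M}(z)=\sum_{\{i,j\}\in\mathcal M}\min\{|M_{ij}(z)|,1/d\}.$$
By Cauchy–Schwarz, the score is $2$-Lipschitz on unit vectors. For a unit vector, pairs with $|M_{ij}|<\alpha/d$ contribute at most $\alpha/2$, and pairs with $e_{ij}>1/(\alpha d)$ contribute at most $\alpha$. Thus
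$$\Phi_{\mathcal M}(z)\ge3\alpha\quad\Longrightarrow\quad\mathcal M\text{ has at least }\alpha d\text{ pairs that are }\alpha\text{-active}.\tag{3}$$
We will also use the elementary inequality
$$\min\{|t|,1/d\}\ge t^2s^2/d\qquad\text{if }|t|\le1/s\text{ and }0<s\le d.\tag{4}$$

**Lemma 2.5.** *There are $L=\tilde O(1)$ and $\alpha=\tilde\Omega(1)$, orthogonal matrices $U_1,\dots,U_L$, and matchings $\mathcal M_1,\dots,\mathcal M_L$ such that every unit null vector $z$ satisfies $\Phi_{\mathcal M_l}(U_lz)\ge5\alpha$ for some $l$. They can be constructed, and each $U_l$ and $U_l^T$ applied, in time $\tilde O(d)$.*

*Proof.* Let $n\in[d/4,d/2]$ be a size provided by Fact 2.1 with $\beta=1/2$. For each bit position, split $[d]$ according to that bit, and cut each side into at most four pieces of size at most $n$. For every two pieces from opposite sides, enlarge them to disjoint sets $I,J$ of size $n$. This gives $O(\log d)$ pairs $(I,J)$, and any two distinct indices are separated by one of them.

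Fix $z$. Since $M(z)$ has rank two, one of the blocks $N=M(z)_{I,J}$ has $\|N\|=\Omega(1/\sqrt{\log d})$. Apply Lemma 2.2 to a top left singular vector of $N$ to obtain $U\in\mathcal U$. Let
$$I'=\{i\in I:|(Uz_I)_i|^2\le1/(cn)\}.$$
Fewer than $cn$ indices are excluded, so $\|(UN)_{I',J}\|\ge\kappa\|N\|$. The same argument on the columns of this submatrix gives $V\in\mathcal U$ and $J'\subseteq J$. Let $y$ be obtained from $z$ by applying $U$ on $I$ and $V$ on $J$. Then $|y_i|^2\le1/(cn)$ on $I'\cup J'$, and
$$\|M(y)_{I',J'}\|_F\ge\kappa^2\|N\|\ge b_0,$$
where $b_0=\tilde\Omega(1)$ does not depend on $z$.

For $i\in I'$ and $j\in J'$, set $p_i=(\operatorname{Im}y_i,-\operatorname{Re}y_i)$ and $q_j=(\operatorname{Re}y_j,\operatorname{Im}y_j)$. Then $M_{ij}(y)=\langle p_i,q_j\rangle$. Set the remaining $p_i$ and $q_j$ to zero.

By Fact 2.1 there are $\tilde O(1)$ bijections $\pi:I\to J$ whose average is within $\lambda\le cb_0^2/2$ of $\mathbf 1\mathbf 1^T/n$. Applying this bound to the vectors $p_i\otimes p_i$ and $q_j\otimes q_j$ gives
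$$\operatorname*{avg}_\pi\sum_i\langle p_i,q_{\pi(i)}\rangle^2\ge\frac{b_0^2}{n}-\lambda\Big(\sum_i\|p_i\|^4\sum_j\|q_j\|^4\Big)^{1/2}\ge\frac{b_0^2}{n}-\frac{\lambda}{cn}\ge\frac{b_0^2}{2n}.$$
By (4) with $s=cn$, the matching defined by some $\pi$ has score at least $c^2b_0^2/8$ at $y$. Set $5\alpha=c^2b_0^2/8$, and let $l$ range over all choices of $(I,J,U,V,\pi)$. ∎

### 2.4 Damping All Harmonics

Set $\epsilon=\alpha^2/(2L)$. A *round* is the random orthogonal matrix
$$W=F\,\Pi\,K,\qquad K=K_L\cdots K_1,$$
with the following independent factors.

- $K_l$ applies $U_l$, rotates each pair of $\mathcal M_l$ by an independent uniform angle in $[-\epsilon,\epsilon]$, and then applies $U_l^T$.
- $\Pi$ is a uniformly random permutation of the coordinates.
- $F$ rotates each pair of $\mathcal M_0=\{\{1,2\},\{3,4\},\dots\}$ by an independent uniform angle in $[0,2\pi]$.

The angles in $K$ are small so that earlier factors cannot destroy the active pairs of a later one. Indeed, fix a unit null vector $z$ and take $l$ from Lemma 2.5. The factors before $K_l$ move $z$ by at most $L\epsilon\le\alpha$. By the Lipschitz bound and (3), for every outcome of those factors,
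$$U_lK_{l-1}\cdots K_1z\ \text{ has at least }m:=\lceil\alpha d\rceil\text{ pairs in }\mathcal M_l\text{ that are }\alpha\text{-active}.\tag{5}$$
We call the first $m$ of them the *selected pairs*. The selection depends only on the earlier factors.

**Lemma 2.6.** *There is $\alpha'=\tilde\Omega(1)$ such that every unit null vector $z$ satisfies*
$$\Pr[\Phi_{\mathcal M_0}(\Pi Kz)<3\alpha']\le e^{-\alpha'd}.$$

*Proof.* We first show that $K$ spreads the real plane $E$ spanned by $\operatorname{Re}z$ and $\operatorname{Im}z$. Put $\delta=\epsilon\alpha^2/80$, and fix a unit vector $v\in E$ and a point $x_0\in\mathbb R^d$.

Multiplying $z$ by a phase does not affect which pairs are active, so we may assume $z=(v+\mathrm iv')/\sqrt2$. Write the vector in (5) as $(w+\mathrm iw')/\sqrt2$. On a selected pair $e$,
$$\alpha/d\le\tfrac12\|w_e\|\|w'_e\|\qquad\text{and}\qquad\|w'_e\|^2\le2/(\alpha d).$$
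Hence $\|w_e\|^2\ge2\alpha^3/d$.

Condition on all angles except those of the selected pairs. If $\|Kv-x_0\|\le3\delta$, then at least $m/2$ of the rotated vectors $w_e$ lie within $3\delta\sqrt{2/m}$ of prescribed points. For each $e$, this confines the angle to an interval of length at most
$$3\pi\delta\sqrt{2/m}\,/\,\|w_e\|\le3\pi\delta/\alpha^2,$$
which has probability at most $1/16$. Therefore
$$\Pr[\|Kv-x_0\|\le3\delta]\le2^m16^{-m/2}=2^{-m}.$$

Let $s=\lfloor\alpha d/(4\log_2(3d/\delta))\rfloor=\tilde\Omega(d)$. Take a $\delta$-net of the unit circle of $E$ and a $\delta$-net of the $s$-sparse vectors in the unit ball. The product of their sizes is at most $(3/\delta)^2(3d/\delta)^s\le2^{\alpha d/2}$. So, except with probability $2^{-\alpha d/2}$,
$$\tau_s(Kv)\ge\delta\qquad\text{for all unit }v\in E.$$

Assume this event. Let $y=Kz$ and $I=\{i:|y_i|^2\le1/s\}$. The set $I$ omits fewer than $s$ indices, so the coordinate projection of $KE$ onto $I$ has both singular values at least $\delta$. Hence $\|M(y)_{I,I}\|_F^2\ge\delta^4/2$.

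Put $\zeta=s^2\delta^4/(4d^2)=\tilde\Omega(1)$. By (4), the average of $\min\{|M_{ij}(y)|,1/d\}$ over all pairs is at least $2\zeta/d$. So at least a $\zeta$ fraction of all pairs have $|M_{ij}(y)|\ge\zeta/d$. Call these pairs good.

Reveal, one at a time, the first $J=\lfloor\zeta d/8\rfloor$ pairs of the random matching $\Pi^{-1}\mathcal M_0$. At most a $\zeta/2$ fraction of all pairs meet previously revealed indices, so each new pair is good with conditional probability at least $\zeta/2$. By a Chernoff bound, at least $\zeta J/4$ are good, except with probability $e^{-\zeta J/16}$. The score is then $\Omega(\zeta^3)$, and the lemma follows. ∎

Let $T_k$ be the operator on $H_k$ defined by $(T_kf)(z)=\mathbb Ef(Wz)$. Write $\|T_k\|_*$ for its operator norm with respect to $\|\cdot\|_*$.

**Lemma 2.7.** *There is $\eta=\tilde\Omega(1)$ such that $\|T_k\|_*\le D_k^{-\eta}$ for all $k\ge1$.*

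*Proof.* Fix a unit null vector $z$ and $f\in H_k$ with $\|f\|_*=1$. Put $k_0=2d/(\alpha\epsilon)^2=\tilde O(d)$.

*The case $k\le k_0$.* Condition on $\Pi$ and $K$, and suppose that $\Phi_{\mathcal M_0}(\Pi Kz)\ge3\alpha'$. The value $f(Wz)$ is entire and $2\pi$-periodic in each angle of $F$. Adding an imaginary constant to an angle therefore leaves its mean unchanged.

Add $\pm\mathrm i\alpha'^2/2$ to the angle of each $\alpha'$-active pair, with the sign required by (2). By (2) and (3), the resulting null vector has squared norm at most $1-\alpha'^4$. By (1) and Lemma 2.6,
$$|T_kf(z)|\le e^{-\alpha'^4k/2}+e^{-\alpha'd}.$$
Let $\mu=\min\{\alpha'^4/2,\ \alpha'd/(2k_0)\}=\tilde\Omega(1)$. For large $d$, the right side is at most $e^{-\mu k}(1+e^{-\alpha'd/2})\le e^{-\mu k/2}$. Since $D_k\le d^k$, this is at most $D_k^{-\mu/(2\ln d)}$.

*The case $k>k_0$.* Condition on everything except the angles $\theta_1,\dots,\theta_m$ of the selected pairs. By Cauchy's theorem, we may replace each interval of integration $[-\epsilon,\epsilon]$ by the path
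$$\theta\mapsto\theta\pm\mathrm i(\epsilon-|\theta|),$$
which has the same endpoints and speed $\sqrt2$. Choose the signs as in (2). All subsequent factors are real orthogonal matrices, so $f$ is now evaluated at a null vector of squared norm at most $1-\frac{2\alpha}{d}\sum_j(\epsilon-|\theta_j|)$.

Each $\epsilon-|\theta_j|$ is uniform on $[0,\epsilon]$. By (1),
$$|T_kf(z)|\le\Big(\frac{\sqrt2}{\epsilon}\int_0^\epsilon e^{-k\alpha t/d}\,dt\Big)^m\le\Big(\frac{\sqrt2\,d}{k\alpha\epsilon}\Big)^m\le\Big(\frac dk\Big)^{\alpha d/2}.$$
In this range $D_k\le(2ek/d)^d\le(k/d)^{2d}$, so the bound is at most $D_k^{-\alpha/4}$. ∎

### 2.5 Cancelling the Remaining Error

*Proof of Lemma 2.4.* Let $C$ be a constant fixed below. Let $\nu$ be the law of a product of $N=\lceil C/\eta\rceil$ independent rounds. A matrix from $\nu$ can be sampled and applied in time $\tilde O(d)$, and its averaging operator on $H_k$ is $T_k^N$.

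For $k\ge1$ define the real function
$$g_k(Q)=d_k\operatorname{tr}\big(T_k^N\rho_k(Q)\big),\qquad Q\in O(d).$$
Since $\rho_k(Q)$ preserves $\|\cdot\|_*$, every eigenvalue of $T_k^N\rho_k(Q)$ has modulus at most $D_k^{-C}$. Together with Schur orthogonality for the Haar measure $dQ$, this gives
$$|g_k|\le D_k^{2-C},\qquad\int g_k(Q)\rho_j(Q^{-1})\,dQ=\begin{cases}T_k^N&j=k,\\0&j\ne k.\end{cases}\tag{6}$$

*Computing one term.* We claim that $g_k(Q)$ can be computed exactly in time $O(C\,D_k^a)$, for an absolute constant $a$.

Note that $d$ and $k+1$ are at most $D_k$. Using the Fisher–Yates shuffle for $\Pi$, a round is a product of $\tilde O(d)$ independent factors. Each is a fixed matrix, a random transposition, or a plane rotation by an angle uniform on an interval. The mean action of such a factor on degree-$k$ monomials is found by expanding products of linear forms and integrating trigonometric polynomials. We multiply the resulting $D_k\times D_k$ matrices, restrict to the kernel of the Laplacian, and take the $N$th power. The matrix $\rho_k(Q)$ is found in the same way. This proves the claim.

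*The correcting law.* Set
$$C=a+7,\qquad\Gamma=d^3-1,\qquad q_k=\frac{D_k^{-a}}{k(k+1)} .$$
Then $\Gamma|g_k|\le D_k^{-a-2}\le q_k$ and $\sum_kq_k\le1$. By (6) with $j=0$, each $g_k$ has integral zero. Hence
$$\nu'(dQ)=\Big(1-\Gamma\sum_{k\ge1}g_k(Q)\Big)dQ$$
is a probability measure. By (6), its averaging operator on $H_k$ is $-\Gamma T_k^N$.

Draw $A$ from $(1-d^{-3})\nu+d^{-3}\nu'$. The two averaging operators cancel, so $\mathbb Ef(Au)=0$ for every $u$ and every $f\in H_k$ with $k\ge1$. By the density of harmonics, $Au$ is uniform on the sphere whenever $\|u\|=1$.

*Sampling from $\nu'$.* Repeat the following until a matrix is accepted.

1. Draw a Haar matrix $Q$.
2. Draw $k\ge1$ with probability $1/(k(k+1))$, and keep it with probability $D_k^{-a}$.
3. If $k$ was kept, accept $Q$ with probability $\frac12(1-\Gamma g_k(Q)/q_k)$. Otherwise accept with probability $\frac12$.

Given $Q$, the acceptance probability is half the density of $\nu'$. So the output has law $\nu'$, and the expected number of trials is two. A trial costs $O(d^3)+\sum_kq_k\,O(D_k^a)=O(d^3)$ in expectation. This branch is used with probability $d^{-3}$, so it adds $O(1)$ to each expected cost. ∎

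### 2.6 The Final Scheme

A hash function is sampled as follows.

1. Sample $A$ as in Lemma 2.4.
2. Independently sample $Y_0\sim\chi_{d+2}$, $Y_1,\dots,Y_d\sim\chi_2$, and uniform $b_1,\dots,b_d\in[0,1]$.
3. Define
$$h(x)=\Big(\Big\lfloor\frac{(Ax)_i}{\sigma Y_0Y_i}+b_i\Big\rfloor\Big)_{i=1}^d .$$

**Proof of Theorem 1.2.** Averaging over the shifts $b_i$ gives the collision probability
$$\mathbb E\prod_i\Big(1-\frac{|(A(x-y))_i|}{\sigma Y_0Y_i}\Big)_+ .$$
By Lemmas 2.3 and 2.4, this equals $\exp(-\|x-y\|_2/\sigma)$. Apart from sampling and applying $A$, the scheme takes $O(d)$ operations. ∎

**Proof of Theorem 1.3.** By scaling, take $\sigma=1$. For $0<t\le1$, let $S_t$ denote the positive stable variable with $\mathbb Ee^{-\lambda S_t}=e^{-\lambda^t}$. It can be sampled in constant time [20], and
$$\mathbb ES_t^{-s}=\Gamma(1+s/t)/\Gamma(1+s)\qquad(s\ge0),$$
where $\Gamma(\cdot)$ now denotes the Gamma function. Let $D$ be a diagonal matrix whose entries are independent copies of $\sqrt{S_{p/2}}$. Then $\|Du\|_2$ has the law of $\|u\|_p\sqrt{S_{p/2}}$.

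First let $\gamma=2p/(p+2)$, so that $1/\gamma+1/2=1+1/p$. Put $\psi_x(c)=1/(e^{x/c}-1)$ and
$$\ell(x)=\frac{\psi_x(1/\gamma)+\psi_x(1/2)-\psi_x(1)-\psi_x(1/p)}{x},\qquad x>0 .$$
We have $\psi_x'(c)=x^{-1}(y/\sinh y)^2$ with $y=x/(2c)$, so $\psi_x$ is convex. Since $1/2\le1/p\le1\le1/\gamma$, it follows that $\ell\ge0$. The expansion $\psi_x(c)=c/x-1/2+O(x)$ shows that $\ell$ is bounded near zero, and hence $\ell(x)=O(e^{-x/2})$. A Poisson process $\{x_i\}$ with intensity $\ell$ can thus be sampled by thinning in constant expected time.

Set $V=\exp(\sum_ix_i-v_0)$, where
$$v_0=\int_0^\infty x\ell(x)\,dx=\tfrac1\gamma\ln\tfrac1\gamma+\tfrac12\ln\tfrac12-\tfrac1p\ln\tfrac1p .$$
Malmstén's formula, with Euler's constant $\gamma_E$, reads
$$\ln\Gamma(1+cs)=-\gamma_Ecs+\int_0^\infty(e^{-sx}-1+sx)\,\psi_x(c)\,\frac{dx}{x}.$$
It gives
$$\mathbb EV^{-s}=\frac{\Gamma(1+s/\gamma)\,\Gamma(1+s/2)}{\Gamma(1+s)\,\Gamma(1+s/p)}\qquad(s\ge0).$$
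Comparing Mellin transforms, $V\sqrt{S_{p/2}}$ has the law of $S_\gamma$ when the two factors are independent. With $h$ from Theorem 1.2, the hash function $x\mapsto h(VDx)$ therefore has collision probability
$$\mathbb Ee^{-S_\gamma\|x-y\|_p}=\exp(-\|x-y\|_p^\gamma).$$
For a smaller exponent $\gamma'$, also multiply the input by an independent copy of $S_{\gamma'/\gamma}^{1/\gamma}$. ∎

## 3 Application to Kernel Density Estimation

Suppose that $\sqrt{\mathbf k}$ has an LSH scheme with evaluation time $T$, and that $\mathbf k$ can be evaluated in time $O(d)$. Hashing-based estimators [4, 5] then approximate any density $\frac1{|X|}\sum_{x\in X}\mathbf k(x,y)\ge\mu$ within a factor $1\pm\varepsilon$, with constant probability, in query time $O((T+d)/(\varepsilon^2\sqrt\mu))$. For our kernels, taking a square root only changes the bandwidth.

**Corollary 3.1.** *For every kernel in Theorem 1.3 and every finite $X\subset\mathbb R^d$, this guarantee holds with expected query time $\tilde O(d)/(\varepsilon^2\sqrt\mu)$.*

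The exponent of $\mu$ is the same as with the mosaic LSH. For the $2$-exponential kernel, the cost per hash drops from $O(d^2/\sigma)$ to $\tilde O(d)$, and neither the data nor the queries need a bounding box.

## 4 Concluding Remarks and Open Questions

The Euclidean exponential kernel can be hashed exactly, on the whole space, in near-linear time. The power of $\log d$ in our bound is large and depends on a sum-product exponent, so the result is asymptotic. Whether time $O(d)$ is possible remains open.

The main remaining case is $\exp(-\|x-y\|_p)$ with $1<p<2$. Theorem 1.4 shows that sparse projections cannot handle it on $\mathbb R^d$. Our way of sharing work between dense projections relies on the orthogonal group, and we know no substitute for it when $p<2$.

## A Explicit Spreading: Proof of Lemma 2.2

We follow the two-stage boosting argument of [15], with orthogonal transforms in place of parity checks. We use the following sum-product estimate.

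**Fact A.1** ([15, Proposition 2.7]). *There is $\xi\in(0,0.1]$ such that for every prime $q$ and every $S\subseteq\mathbb F_q^3$, the images of $S$ under the four maps $a$, $b$, $c$, $ab+c$ have total size at least $\min\{q^{0.9},|S|^{1/3+\xi}\}$.*

Write $s\to s'$ *in dimension $n$* if we can construct $O(1)$ orthogonal matrices $U$ such that
$$\max_U\tau_{s'}(Ux)\ge\Omega(1)\,\tau_s(x)\qquad\text{for all }x\in\mathbb R^n.$$
We require construction time $\tilde O(n)$, and time $O(n\log n)$ to apply each matrix or its transpose. Two such steps compose by multiplying their families. We use two further rules.

**Enlargement.** *If $s\to s'$ in dimension $n'$, and $n'\le n\le Kn'$ for a constant integer $K$, then $Ks\to s'$ in dimension $n$.*

Cover $[n]$ by $K$ sets $I$ of size $n'$, and apply each matrix on one set at a time. The rule follows from $\tau_{Ks}(x)^2\le\sum_I\tau_s(x_I)^2$.

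**Boosting.** *Suppose that $0\to w$ in dimension $D$. Take $O(1)$ partitions of $[n]$ into blocks of size $D$. Suppose that whenever at most $m$ blocks are marked in each partition, at most $s$ points lie in a marked block of every partition. Then $s\to\Omega(mw)$ in dimension $n$.*

Let $\mathcal V$ be the family in dimension $D$, and put $s'=mw/|\mathcal V|$. Let $U_{i,V}$ apply $V\in\mathcal V$ to every block of partition $i$. Given $x$, let $S_{i,V}$ be a set of deleted coordinates that attains $\tau_{s'}(U_{i,V}x)$.

Mark a block of partition $i$ if it contains more than $w$ points of some $S_{i,V}$. At most $m$ blocks of each partition are marked. An unmarked block $I$ contributes $\Omega(\|x_I\|^2)$ to $\sum_V\tau_{s'}(U_{i,V}x)^2$. All but at most $s$ points lie in some unmarked block, so
$$\sum_{i,V}\tau_{s'}(U_{i,V}x)^2=\Omega(\tau_s(x)^2),$$
which proves the rule.

**Step 1: the square root.** Let $n$ be a power of two and let $H$ be the normalized Hadamard matrix. If $|S|,|T|\le\sqrt n/2$, then $\|H_{T,S}\|\le1/2$. Hence
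$$\|x\|\le\|(Hx)_{T^c}\|+\tfrac12\|x\|+\|x_{S^c}\|.$$
The family $\{\mathrm{Id},H\}$ and enlargement give $0\to\Omega(\sqrt n)$ in every dimension.

**Step 2: beyond the square root.** Partition $\mathbb F_q^3$ by the level sets of each of the four maps in Fact A.1. The blocks have size $q^2$, so Step 1 allows $w=\Omega(q)$. In dimension $q^3$, Step 1 gives $0\to s$ with $s=\Theta(q^{3/2})$. By Fact A.1, boosting applies with $m=s^{1/3+\xi}/5$, and yields $s\to\Omega(q^{3/2+3\xi/2})$. By composition, Bertrand's postulate and enlargement,
$$0\to\Omega(n^{1/2+\beta})\quad\text{in every dimension }n,\qquad\beta=\xi/2 .$$

**Step 3: up to linear size.** Let $R_0\le R\le n^{0.6}$, where $R_0$ is a large constant. Take $\Delta$ from Fact 2.1, and let $D$ be its least power with $D^{1-\beta}\ge4R$. We obtain $v\in[n/(2D),n/D]$ and a list of $D$ permutations $\pi$ of $[v]$ with spectral bound $\lambda=D^{-(1-\beta)/2}$.

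Partition the $vD$ pairs $(i,\pi)$ once by $i$ and once by $\pi(i)$. If at most $m=\lambda v$ blocks are marked in each partition, the number of pairs marked in both is at most
$$D(m^2/v+\lambda m)=2\lambda^2vD\le n/(2R).$$
Boosting with Step 2, followed by enlargement with $K=2$, gives
$$n/R\ \to\ \Omega(nD^{-1+3\beta/2})\qquad\text{in dimension }n.$$
Since $D=O(R^{1/(1-\beta)})$, the right side is at least $n/R^{1-\beta/4}$ when $R_0$ is large enough.

Start from Step 1 and apply Step 3 repeatedly. After $O(\log\log n)$ applications we reach $n/R_0$. Each application multiplies the size of the family and the loss in norm by a constant, which proves Lemma 2.2. ∎

## B Lower Bounds

**Proof of Theorem 1.4.** Take $\sigma=1$. Divide a segment $[x,y]$ into $2^j$ equal parts, and count the parts whose endpoints have different hash values. This count is nondecreasing in $j$. Its mean is $2^j(1-e^{-\|x-y\|_p/2^j})$, which tends to $\|x-y\|_p$.

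Fix a ball $Q$ and a direction $u$. On almost every chord of $Q$ parallel to $u$, the count converges to the number of facets crossed. Integrating over these chords gives
$$\mathbb E\sum_{F}\operatorname{area}(F\cap Q)\,|n_F^Tu|=\operatorname{vol}(Q)\,\|u\|_p,$$
where $n_F$ is a unit normal of the facet $F$.

The right side is proportional to $\mathbb E|Z^Tu|$, where $Z$ has independent symmetric $p$-stable coordinates. This expectation is finite because $p>1$. A finite even measure on the sphere is determined by its integrals of the functions $n\mapsto|n^Tu|$ [21, §3.5]. So the symmetrized expected area measure of the normals is proportional to the law of $Z/\|Z\|_2$ weighted by $\|Z\|_2$. This law gives no mass to coordinate hyperplanes. Letting $Q$ exhaust $\mathbb R^d$, we see that almost surely no facet normal has a zero coordinate.

The bin of any point $x$ has expected volume $\int e^{-\|x-y\|_p}dy<\infty$. By Fubini's theorem, almost surely every bin has finite volume. If the facet normals of a bin did not span $\mathbb R^d$, the bin would be invariant, up to a null set, under translation in some direction. Its volume would then be zero or infinite. ∎

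**Proof of Theorem 1.5.** *Lower bound.* Let $\varphi$ be a real smooth function supported in the ball, with $\int\varphi=1$. By Cauchy–Schwarz over the bins,
$$\frac1B\le\iint\mathbf 1\{h(x)=h(y)\}\,\varphi(x)\varphi(y)\,dx\,dy .$$
We have $e^{-\|u\|}=\mathbb Ee^{\mathrm i\omega^Tu}$, where $\omega=g/|g_0|$ for independent standard Gaussians $g\in\mathbb R^d$ and $g_0\in\mathbb R$. Hence $\mathbb E[1/B]\le\mathbb E|\hat\varphi(\omega)|^2$.

Put $\rho=(d/R)^{1/3}\ge1$ and
$$\Psi(\omega)=\frac{\cos\big(\tfrac R2\sqrt{\omega^T\omega-\rho^2}\big)}{\cosh(R\rho/2)}.$$
This function is entire and satisfies $|\Psi(\omega)|=O(e^{R\|\operatorname{Im}\omega\|/2})$. By the Paley–Wiener–Schwartz theorem, it is the Fourier transform of a distribution supported in the closed ball of radius $R/2$. Convolve that distribution with a smooth probability density supported in the ball of radius $R/4$, and call the result $\varphi$.

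Then $\int\varphi=\Psi(0)=1$, and $|\hat\varphi|\le|\Psi|\le1$ on $\mathbb R^d$. For $\|\omega\|\ge\rho$ we have $|\Psi(\omega)|\le2e^{-R\rho/2}$. Moreover,
$$\Pr[\|\omega\|<\rho]\le\mathbb Ee^{-\|g\|^2/2\rho^2}=(1+\rho^{-2})^{-d/2}\le e^{-d/(4\rho^2)}.$$
Since $R\rho=d/\rho^2=\Lambda$, we get $\mathbb E[1/B]\le e^{-\Lambda/4}+4e^{-\Lambda}\le5e^{-\Lambda/4}$.

*Upper bound.* Use the mosaic LSH of [1] on a cube containing the ball. On the ball, it is induced by Poisson hyperplanes $\{x:g^Tx=t\}$ with intensity $\sqrt{\pi/2}\,N(0,I_d)\otimes dt$. These hyperplanes are in general position. So $B$ equals the number of subsets of them, including the empty one, whose intersection meets the ball.

Let $G_k$ be a $k\times d$ standard Gaussian matrix, and let $v_k$ be the volume of the $k$-dimensional unit ball. Then
$$\mathbb EB=\sum_{k=0}^d\frac{(\pi/2)^{k/2}}{k!}\,v_kR^k\,\mathbb E\sqrt{\det G_kG_k^T}\le1+\sum_{k\ge1}\Big(\frac{O(\Lambda)}{k}\Big)^{3k/2}=e^{O(\Lambda)} .\qquad∎$$

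The infimum over $\varphi$ of the quadratic form in the lower bound is the reciprocal of the *magnitude* of the ball. The last sum has the same form as Meckes's upper bound on magnitude [22].
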